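# Optimal Sampling for Noisy Matrix Completion: When to Concentrate the Samples on a Cross

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-concentrated sampling (CCS) was introduced as a flexible alternative to uniform sampling in matrix completion. We determine which of all non-adaptive sampling designs is best when the noise is large. Suppose that an incoherent $n\times n$ matrix of rank $r$, with mean-square entry at most one, is observed on $Bnr\sigma^2$ entries in Gaussian noise of variance $\sigma^2$. We prove that the minimax mean squared error over all designs and estimators tends to $1-Q(B)^2$, where $Q$ is explicit and has transitions at $B=\sqrt2$ and $B=1+\sqrt2$. Below the first transition, every optimal design is cross-concentrated. Between the transitions, a cross of explicit positive width is optimal. Uniform sampling is strictly suboptimal below the second transition. Above it, uniform sampling with a cross of vanishing cost is optimal. The rank may grow with $n$, and the optimum is attained in polynomial time.

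## 1 Introduction

Matrix completion (MC) asks for an estimate of a low-rank matrix from some of its entries [2]. In surveys, recommendation systems and network measurements, the analyst can often choose which entries to collect. Most of the theory chooses them uniformly. Cai, Huang, Li and Needell [1] proposed *cross-concentrated sampling* (CCS), which samples only inside selected rows and columns and so interpolates between uniform and CUR sampling. They proved that $\mathcal O(r^2n\log^2n)$ such samples suffice without noise, and suggested that concentration can save sampling costs. This raises two questions. Can concentrated samples be more informative than uniform ones? Could some other pattern be better than both?

We study these questions in the model
$$Y=X+\sigma Z,$$
where $X\in\mathbb R^{n\times n}$ has rank at most $r$, $\|X\|_F\le n$, and $Z$ has independent standard Gaussian entries. A *pattern* is a set $\Omega\subseteq[n]\times[n]$ on which $Y$ is observed. A *design* is a random pattern of size at most $N$, chosen independently of $(X,Z)$. The *risk* of an estimator is $n^{-2}\mathbb E\|\hat X-X\|_F^2$. We write
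$$\lambda=\frac1{r\sigma^2},\qquad N=Bnr\sigma^2=\frac{Bn}{\lambda},$$
and call $B$ the *budget*.

For incoherent matrices and large $\sigma$, we show that the best worst-case risk tends to $1-Q(B)^2$, where
$$
Q(B)=\begin{cases}
B/(B+2), & 0<B\le\sqrt2,\\
(3-2\sqrt2)(B+1), & \sqrt2\le B\le1+\sqrt2,\\
1-1/B, & B\ge1+\sqrt2.
\end{cases}\tag{1}
$$
The three pieces correspond to a narrow cross, a cross of increasing width, and uniform sampling. Thus, as the budget grows, the optimal design moves from the CUR end of the bridge in [1] to the uniform end.

### 1.1 Related Work and Contributions

#### 1.1.1 Matrix Completion

For noiseless uniform sampling, recent preprints reach the optimal order $\mu rn\log n$ [3, 4]. With noise, the error under uniform sampling is known up to constant or logarithmic factors [5, 6]. Keshavan and Montanari [7] computed exact asymptotics for a spectral method in the large-noise regime. Non-uniform patterns have been analyzed under weighted losses [8]. Leverage-based and adaptive schemes use information about the matrix to handle coherence [9, 10]. Our question differs in that the design knows nothing about the matrix, all entries count equally, and the comparison is decided by exact constants.

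#### 1.1.2 Spiked Matrix Models

The Bayes error of a fully observed low-rank matrix with independent factors was predicted in [11] and established in [12, 13], among other works. The results closest to ours are those of Behne and Reeves [14] and of Guionnet, Ko, Krzakala and Zdeborová [15]. The former treat rank one with finitely many blocks of noise levels. The latter treat fixed rank with positive semidefinite inverse-variance profiles that are blockwise constant or regular. De and Kunisky [16] give lower bounds for detection under more general profiles.

Our equation (2) is the Gaussian case of the fixed-point equation in this literature, and the two-valued solution (18) is that of the rectangular spiked model [13]. These works evaluate a given profile. We optimize over all patterns, including sparse ones with no block structure and with very unequal degrees.

#### 1.1.3 Contributions

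1. We find the exact minimax risk over all non-adaptive designs, and a design attaining it (Theorem 4).
2. We prove that cross-concentration is *necessary* for optimality when $B<\sqrt2$, and that almost equal row and column counts are necessary when $B>1+\sqrt2$ (Theorem 5).
3. We give a polynomial-time estimator that attains the optimum for deterministic matrices with unknown singular values (Algorithm 2).

### 1.2 Notation

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\|\cdot\|_{2,\infty}$ for the largest row norm. The Euclidean norm of a vector is $|x|$. A pattern is viewed as a bipartite graph whose $2n$ *vertices* are the rows and columns.

| Notation | Description |
|---|---|
| $i\sim j$, $\deg i$ | adjacency and degree in $\Omega$ |
| $\operatorname{avg}$ | average over all $2n$ vertices |
| $f(s)=s/(1+s)$, $g(q)=q/(1-q)$ | mutually inverse functions |
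| $\delta$ | fraction of rows and of columns in the cross |
| $\varepsilon$ | accuracy parameter in $(0,1/2)$ |
| $C$ | a constant depending only on $B$ and $\kappa$ |

Unless stated otherwise, $\varepsilon$ and $\delta$ are fixed as $n\to\infty$. The terms $O(\cdot)$ and $o(\cdot)$ may depend on them, but are uniform over patterns, matrices and vertices.

## 2 Proposed Model

Our design has two parts. The first is a CCS pattern whose intersection block is left empty, which we call a *hollow cross*. The second is a small CCS pattern with a fully observed intersection, which we call the *seed*. The seed lets different parts of a pattern use the same coordinates for their factors.

> **Procedure 1: Seeded hollow CCS**
>
> **Input:** $\delta\in(0,1/2]$ and $\varepsilon<B/3$.
>
> 1. Set $b=B-3\varepsilon$ and $\mathcal I=\mathcal J=\{1,\dots,\lfloor\delta n\rfloor\}$. Put each entry of $(\mathcal I\times\mathcal J^c)\cup(\mathcal I^c\times\mathcal J)$ into $\Omega$ independently with probability $b/(2\delta(1-\delta)\lambda n)$.
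> 2. Set $\ell=\lceil(\lambda n)^{1/4}/\lambda\rceil$ and $k=\lceil\varepsilon/\lambda\rceil$. The $\ell$ rows and $\ell$ columns of least degree in $\Omega$ form the *core*. For each non-core vertex $i$, independently choose a uniform $k$-set $\mathcal A_i$ of core vertices on the opposite side. The seed consists of the $\ell\times\ell$ core block and the entries joining each $i$ to $\mathcal A_i$.
> 3. Permute the rows and the columns of $Y$ independently and uniformly. Observe the permuted matrix on $\Omega$ and on the seed.

In the regime below, the seed has at most $(2\varepsilon+o(1))n/\lambda$ entries. The total exceeds $N$ with probability $o(1)$, in which case we draw again.

**Remark 1.** The CCS model of [1] places a fraction $\delta$ of its samples in the intersection, so removing the intersection makes no difference as $\delta\to0$. At $\delta=1/2$, the hollow cross consists of two uniformly sampled blocks.

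**Example 1.** A rating tells us about a user only to the extent that the movie is already understood, and conversely. With few ratings spread uniformly, neither side is understood. In a narrow cross, almost every rating has one well-understood side and is fully useful for the other. With many ratings, uniform sampling does better because each rating is useful for both sides.

### 2.1 Theoretical Results

All proofs are given in Section 5.

**Assumption 1 (matrix class).** $X$ belongs to the class $\mathcal M$ of matrices with a singular value decomposition $W_1\Sigma W_2^\top$, where $W_1,W_2\in\mathbb R^{n\times r}$ and
$$\|W_1\|_{2,\infty}^2,\ \|W_2\|_{2,\infty}^2\le\frac{\mu r}{n},\qquad\|X\|_F\le n,\qquad\|X\|_2\le\frac{\kappa n}{\sqrt r}.$$

Small and zero singular values are allowed. The last inequality is automatic if $r\le\kappa^2$, or if $X$ has rank $r$ and condition number at most $\kappa$.

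**Assumption 2 (regime).** $B>0$ and $\kappa\ge1$ are fixed, and $n\to\infty$. The known parameters $r,\sigma,\mu$ may depend on $n$, subject to
$$\mu\ge7\Big(1+\frac{\log n}{r}\Big),\qquad\frac{\mu}{\sigma^2}\to0,\qquad\frac{r\sigma^2}{n}\to0.$$

The first condition ensures that Gaussian factors are incoherent. The other two say that $\mu rn\ll N\ll n^2$. In particular, $\sigma\to\infty$, $\lambda\mu r\to0$, $\lambda\log n\to0$ and $\lambda n\to\infty$. Both assumptions hold throughout.

For a pattern $\Omega$ and $t\ge0$, define its *profile* $q(t)\in[0,1)^{2n}$ as the largest solution of
$$g(q_i)=t\lambda\sum_{j\sim i}q_j\qquad\text{for all vertices }i.\tag{2}$$
It exists by monotone iteration from the all-ones vector. Let $\bar q_R(t)$ and $\bar q_C(t)$ be its averages over rows and over columns. We omit $t$ when $t=1$.

The first two lemmas relate the risk to the profile.

**Lemma 1.** For every design and estimator, the supremum of the risk over $\mathcal M$ is at least $1-\mathbb E[\bar q_R\bar q_C]-o(1)$.

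**Lemma 2.** Let $|\Omega|\le N$, and apply steps 2 and 3 of Procedure 1. If $X\in\mathcal M$ has singular values $\theta_an/\sqrt r$, then Algorithm 2 has risk at most
$$\frac1r\sum_{a=1}^r\theta_a^2\big(1-\bar q_R(\theta_a^2)\,\bar q_C(\theta_a^2)\big)+C\varepsilon^{1/3}+o(1).$$

The third is an exact inequality valid for every graph.

**Lemma 3.** If $|\Omega|\le N$, then $\operatorname{avg}q\le Q(B)$.

We can now state the main result.

**Theorem 4.** With the infimum taken over all designs and estimators,
$$\lim_{n\to\infty}\ \inf\ \sup_{X\in\mathcal M}\ \frac1{n^2}\mathbb E\|\hat X-X\|_F^2=1-Q(B)^2.$$
Procedure 1 and Algorithm 2 attain this limit in polynomial time when $\varepsilon\to0$ and $\delta\to\delta_*$ sufficiently slowly, where $\delta_*\in[0,1/2]$ solves
$$4\delta_*(1-\delta_*)=\min\big\{1,\ (\sqrt2-1)B(B-\sqrt2)_+\big\}.\tag{3}$$
Under uniform sampling, every estimator has worst-case risk at least $1-(1-1/B)_+^2-o(1)$. This value is attained once a vanishing fraction of the budget is moved to the seed. It equals the optimum if and only if $B\ge1+\sqrt2$.

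Outside the middle range, optimality also determines the shape of the design.

**Theorem 5.** Suppose that a sequence of designs and estimators has worst-case risk $1-Q(B)^2+o(1)$. The following hold with probability $1-o(1)$.

1. If $B<\sqrt2$, then some set of $o(n)$ rows and columns contains all but $o(N)$ of the samples.
2. If $B>1+\sqrt2$, then all but $o(n)$ rows and columns contain $(1+o(1))N/n$ samples each.

## 3 A Polynomial-Time Solver

Write $X=UV^\top/\sqrt r$, and let $x_i\in\mathbb R^r$ be the row of $U$ or $V$ belonging to vertex $i$. The solver factors the core block. It then repeatedly estimates each $x_i$ by a linear combination of estimates at its neighbors.

To avoid reusing noise, we color the vertices and compute estimates $\hat x_i^S$ that use no vertex with a color in $S$. This is linear message passing with color coding, in the spirit of [18]. Seeds are familiar from spatial coupling [17].

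Set $T=\lceil2\varepsilon^{-4}\rceil$ and $K=\lceil16T\varepsilon^{-7}\rceil$. Fix a coloring of the non-core vertices with $K$ colors such that:

- each color contains at least $n/(2K)$ rows and at least $n/(2K)$ columns;
- a vertex with $d$ non-core neighbors has at most $(2/K)(d+1/\lambda)$ neighbors of any one color.

Since $\lambda\log n\to0$, Chernoff's bound shows that a random coloring has these properties with probability $1-o(1)$.

> **Algorithm 2: Cross-seeded completion**
>
> 1. Compute the rank-$r$ truncated SVD $\tilde W_1\tilde\Theta\tilde W_2^\top$ of $\sqrt r/\ell$ times the core block of $Y$. Cap the diagonal of $\tilde\Theta$ at $\kappa$ to obtain $\hat\Theta$, and set $\Pi=\operatorname{diag}(\mathbf 1\{\hat\theta_a\ge\varepsilon\})$.
> 2. For each core vertex $j$, let $\hat x_j$ be its row in $\sqrt\ell\,\tilde W_1\hat\Theta^{1/2}$ or $\sqrt\ell\,\tilde W_2\hat\Theta^{1/2}$. Set $\hat x_j^S=\hat x_j$ and $P_j^S=I$ for all $S$.
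> 3. Process the color sets $S$ in the order $|S|=T,T-1,\dots,0$. For each non-core $i$ with color $c\notin S$, set $S'=S\cup\{c\}$. Let $\mathcal N_i$ consist of $\mathcal A_i$ and, if $|S|<T$, the non-core neighbors of $i$ with colors outside $S'$. Compute
> $$D_i=\lambda\sum_{j\in\mathcal N_i}P_j^{S'},\qquad\Gamma_i=\Pi\hat\Theta(I+\hat\Theta^2D_i)^{-1},\qquad P_i^S=\Gamma_i\hat\Theta D_i,$$
> $$\hat x_i^S=\lambda\sqrt r\,\Gamma_i\sum_{j\in\mathcal N_i}Y_{ij}\,\hat x_j^{S'}.$$
> 4. Form $U',V'$ from the vectors $\hat x_i^\emptyset$ of the non-core vertices, with zero rows on the core. Cap their singular values at $\sqrt{\kappa n}$ to obtain $\hat U,\hat V$.
>
> **Output:** $\hat X=\hat U\hat V^\top/\sqrt r$, with the permutations undone.

### 3.1 Computational Cost

The matrices $D_i$, $\Gamma_i$ and $P_i^S$ are diagonal, and there are at most $(K+1)^T$ color sets. For fixed $\varepsilon$, the factors therefore cost one SVD of size $\ell=o(n)$ and $O(Nr)$ further operations. The cost stays polynomial if $\varepsilon\to0$ slowly enough. The dependence on $\varepsilon$ is very large, so the algorithm establishes attainability rather than practical speed.

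## 4 Numerical Values

The table evaluates our formulas for the limiting value of $1-\text{risk}$. It does not report simulations.

| $B$ | $1/2$ | $1$ | $\sqrt2$ | $2$ | $1+\sqrt2$ | $5$ |
|---|---|---|---|---|---|---|
| Uniform | 0 | 0 | 0.086 | 0.250 | 0.343 | 0.640 |
| Narrow cross | 0.040 | 0.111 | 0.172 | 0.250 | 0.299 | 0.510 |
| Optimal | 0.040 | 0.111 | 0.172 | 0.265 | 0.343 | 0.640 |
| $\delta_*$ | 0 | 0 | 0 | 0.141 | 0.5 | 0.5 |

To reach risk $1-Q^2$, uniform sampling needs budget $1/(1-Q)$ and a narrow cross needs $2Q/(1-Q)$. Concentration thus saves an unbounded factor as $Q\to0$, and costs a factor approaching two as $Q\to1$.

## 5 Proofs

### 5.1 Preliminaries

We use standard tail bounds for binomial variables and Gaussian matrices, together with the following facts.

**(F1)** Let $w_1,\dots,w_m$, with $m\ge2$, be a uniformly random ordering of a fixed list. Let $\gamma_1,\dots,\gamma_m$ be independent of each other and of the ordering. If $\phi_i=\phi_i(w_i,\gamma_i)$ are matrix-valued, then
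$$\mathbb E\Big\|\sum_i(\phi_i-\mathbb E\phi_i)\Big\|_F^2\le2\sum_i\mathbb E\|\phi_i\|_F^2.$$
This follows by conditioning on the ordering and using Hoeffding's bound $\operatorname{Var}\sum_ia_{i\pi(i)}\le(m-1)^{-1}\sum_{i,j}a_{ij}^2$ [20].

**(F2)** For positive semidefinite $A,A'$, we have $\|A^{1/2}-A'^{1/2}\|_F^2\le\|A-A'\|_*$ [21].

**(F3)** Let $w$ be a random vector with finite fourth moment, and let $z$ be independent standard Gaussian noise. Put $y=\sqrt\tau w+z$ and $m(\tau)=\mathbb E|w-\mathbb E[w\mid y]|^2$. Then [22, 23]
$$m'(\tau)=-\mathbb E\|\operatorname{Cov}(w\mid y)\|_F^2,\qquad I(w;y)=\tfrac12\int_0^\tau m\ \ge\ \tfrac\tau2m(\tau).$$

**(F4)** With $z$ as above, $I(w;w+z)\le\frac12\log\det(I+\mathbb Eww^\top)$. For $x\sim\mathcal N(0,I_r)$ and any observation $\mathcal D$, we have $\mathbb E|x-\mathbb E[x\mid\mathcal D]|^2\ge re^{-2I(x;\mathcal D)/r}$ [24].

We also need (2) to be stable, uniformly over graphs.

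**Lemma 6.** Suppose that $p\in[0,1)^{2n}$ and $e\ge0$ satisfy $g(p_i)\le t\lambda\sum_{j\sim i}p_j+e_i$ for all $i$. Then
$$\operatorname{avg}(p-q(t))_+\le(\operatorname{avg}e)^{1/3}.$$

*Proof.* Write $q=q(t)$, and let $H$ be $t\lambda$ times the adjacency matrix. We first show that
$$z^\top Hz\le\sum_i\frac{z_i^2}{1-q_i}\qquad\text{for all }z.\tag{4}$$
On each connected component, $q$ is either positive or identically zero. In the first case, sum $2z_iz_j\le z_i^2q_j/q_i+z_j^2q_i/q_j$ over the edges and use (2). In the second case, the top eigenvalue of $H$ on the component is at most one. Otherwise a small positive Perron vector $v$ would satisfy $v\le f(Hv)$, which forces $q\ge v$.

Now take $z=(p-q)_+$. Wherever $z_i>0$,
$$\frac{z_i}{(1-p_i)(1-q_i)}=g(p_i)-g(q_i)\le(Hz)_i+e_i.$$
Multiplying by $z_i$, summing and using (4) gives
$$\sum_iz_i^3\le\sum_i\frac{p_iz_i^2}{(1-p_i)(1-q_i)}\le\sum_ie_i.$$
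Jensen's inequality finishes the proof. ∎

If $|\Omega|\le N$, then $\operatorname{avg}(\lambda\deg)\le B$, and Lemma 6 implies
$$\operatorname{avg}|q(t)-q(t')|\le(B|t-t'|)^{1/3}.\tag{5}$$
Since the core vertices have least degree, we also have
$$\lambda\sum_{j\text{ in the core}}\deg j\le2B\ell=o(n).\tag{6}$$

### 5.2 Proof of Lemma 2

Call $(U,V)$ *admissible* for $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_r)$, where $\kappa\ge\theta_1\ge\dots\ge\theta_r\ge0$, if
$$\|U^\top U/n-\Theta\|_2+\|V^\top V/n-\Theta\|_2=o(1),\qquad\|U\|_2^2,\|V\|_2^2\le\kappa n,\qquad\max_i|x_i|^2\le\kappa\mu r.$$
Every $X\in\mathcal M$ has admissible factors $U=\sqrt nW_1\Theta^{1/2}$ and $V=\sqrt nW_2\Theta^{1/2}$. The next lemma is also used in the lower bound.

**Lemma 7.** Let $|\Omega|\le N$. Run Algorithm 2 on admissible factors whose rows have been randomly permuted, and put $\Lambda_R=\operatorname{diag}(\theta_a\bar q_R(\theta_a^2))$. There is an orthogonal matrix $O$, determined by the core factors and the core block of $Y$, such that
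$$\mathbb E\|\hat U^\top UO/n-\Lambda_R\|_F^2+\mathbb E\|\hat U^\top\hat U/n-\Lambda_R\|_F^2\le(C\varepsilon^{2/3}+o(1))r.$$
The same holds for $V$, with $\bar q_C$ in place of $\bar q_R$ and the same $O$.

*Proof.* **Step 1: the core.** Let $U_0,V_0$ be the core rows of $U,V$. We have $\mathbb E|x_i|^4\le\kappa^2\mu r^2$ and $\mu r/\ell\to0$. Hence (F1) gives
$$\mathbb E\|U_0^\top U_0/\ell-\Theta\|_F^2+\mathbb E\|V_0^\top V_0/\ell-\Theta\|_F^2=o(r).\tag{7}$$

Put $\tilde U_0=\sqrt\ell\,\tilde W_1\tilde\Theta^{1/2}$ and $\tilde V_0=\sqrt\ell\,\tilde W_2\tilde\Theta^{1/2}$. Their product is a best rank-$r$ approximation of $U_0V_0^\top+Z_0/\sqrt\lambda$, where $Z_0$ is the core block of $Z$. Since $\lambda\ell\to\infty$,
$$\mathbb E\|\tilde U_0\tilde V_0^\top-U_0V_0^\top\|_F^2\le\frac{8r}{\lambda}\mathbb E\|Z_0\|_2^2=o(\ell^2r).$$

Stack $U_0,V_0$ into a $2\ell\times r$ matrix $F$. Likewise stack $\tilde U_0,\tilde V_0$ into $\tilde F$, and the core estimates $\hat x_j$ into $\hat F$. Because $\tilde U_0^\top\tilde U_0=\tilde V_0^\top\tilde V_0$, we have the standard inequality
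$$\|FF^\top-\tilde F\tilde F^\top\|_F^2\le\|U_0^\top U_0-V_0^\top V_0\|_F^2+4\|U_0V_0^\top-\tilde U_0\tilde V_0^\top\|_F^2.$$
Indeed, expansion shows that the two sides differ by $2\|U_0^\top\tilde U_0-V_0^\top\tilde V_0\|_F^2$. The right side has expectation $o(\ell^2r)$.

The Hoffman–Wielandt inequality and (7) now give $\mathbb E\|\tilde\Theta-\Theta\|_F^2=o(r)$. Capping at $\kappa$ moves each $\tilde\theta_a$ toward $\theta_a$. Therefore
$$\mathbb E\|\hat\Theta-\Theta\|_F^2=o(r),\qquad\mathbb E\|FF^\top-\hat F\hat F^\top\|_F^2=o(\ell^2r).\tag{8}$$

Let the orthogonal matrix $O$ minimize $\|\hat F-FO\|_F$. With $A=FF^\top$ and $A'=\hat F\hat F^\top$, (F2) gives
$$\|\hat F-FO\|_F^2=\operatorname{tr}(A+A')-2\|A^{1/2}A'^{1/2}\|_*\le\|A^{1/2}-A'^{1/2}\|_F^2\le\sqrt{2r}\,\|A-A'\|_F.$$
Thus $\mathbb E\|\hat F-FO\|_F^2=o(\ell r)$. Comparing $\hat F^\top\hat F=2\ell\hat\Theta$ with $O^\top F^\top FO$ by Cauchy–Schwarz, and using (7), we obtain $\mathbb E\|\hat\Theta-O^\top\Theta O\|_*=o(r)$. Both matrices have spectral norm at most $\kappa$, so
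$$\mathbb E\|\hat\Theta-O^\top\Theta O\|_F^2=o(r).\tag{9}$$
From now on, replace every $x_i$ by $O^\top x_i$. This does not change $X$.

**Step 2: propagation.** We claim that, for every $S$ with $|S|\le T$ and every fixed set $\mathcal H$ of non-core vertices with colors outside $S$,
$$
\begin{aligned}
\mathbb E\Big\|\sum_{j\in\mathcal H}(\hat x_j^Sx_j^\top-P_j^S\hat\Theta)\Big\|_F^2&=o(r)\,(|\mathcal H|+1/\lambda)^2,\\
\mathbb E\Big\|\sum_{j\in\mathcal H}(\hat x_j^S\hat x_j^{S\top}-P_j^S\hat\Theta)\Big\|_*&=o(r)\,(|\mathcal H|+1/\lambda).
\end{aligned}\tag{10}
$$

We first check the same bounds for $\mathcal H=\mathcal A_i$. Each half of $\hat F$ has Gram matrix $\ell\hat\Theta\preceq\kappa\ell I$. The average of $\hat x_jx_j^\top$ over one side of the core is therefore within Frobenius distance $\sqrt{\kappa/\ell}\,\|\hat F-FO\|_F$ of $\hat\Theta$. By (F1), the random choice of $\mathcal A_i$ adds variance $O(k\mu r^2)=o(r/\lambda^2)$ to the sum. This gives the first bound. The second follows from the first, since $\|\cdot\|_*\le\sqrt r\|\cdot\|_F$ and $\mathbb E\sum_{j\in\mathcal A_i}|\hat x_j||\hat x_j-x_j|=o(kr)$.

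We now prove (10) by downward induction on $|S|$. Since $K$ is constant, we may assume that $\mathcal H$ consists of rows of a single color $c$. Put $S'=S\cup\{c\}$ and omit the superscript $S$.

Let $\mathcal F$ be generated by the sets $\mathcal A_i$, the factors of all vertices that are in the core or have colors outside $S'$, and the noise between those vertices. Every $\hat x_j^{S'}$ is $\mathcal F$-measurable.

Given $\mathcal F$, the factors of the rows with colors in $S'$ are in uniformly random order. Let $\Xi$ be the average of $x_ix_i^\top$ over these rows. There are at least $n/(2K)$ of them, so admissibility, (F1) and (9) give
$$\Xi\preceq2K\kappa I,\qquad\mathbb E\|\Xi-\hat\Theta\|_F^2=o(r).\tag{11}$$

On the coordinates retained by $\Pi$, the seed ensures that every diagonal entry of $P_j^{S'}$ is at least $f(\varepsilon^3)\ge\varepsilon^3/2$. It follows that
$$\|\Gamma_i\|_2(1+\lambda|\mathcal N_i|)\le2\kappa\varepsilon^{-5}.\tag{12}$$
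Since $\lambda\sqrt r\,Y_{ij}=\lambda x_i^\top x_j+\sqrt\lambda Z_{ij}$, we can write, for $i\in\mathcal H$,
$$\hat x_i=(P_i+\Delta_i)x_i+\Sigma_i^{1/2}\gamma_i,$$
where
$$\Delta_i=\lambda\Gamma_i\sum_{j\in\mathcal N_i}(\hat x_j^{S'}x_j^\top-P_j^{S'}\hat\Theta),\qquad\Sigma_i=\lambda\Gamma_i\sum_{j\in\mathcal N_i}\hat x_j^{S'}\hat x_j^{S'\top}\Gamma_i.$$
These two matrices are $\mathcal F$-measurable. The $\gamma_i$ are standard Gaussian vectors, independent of each other, of $\mathcal F$ and of the factors.

Combine (12) with the bounds for $\mathcal A_i$ and, when $|S|<T$, with the induction hypothesis. This gives
$$\mathbb E\|\Delta_i\|_F^2=o(r),\qquad\mathbb E\|\Sigma_i-\Gamma_iP_i\|_*=o(r).$$
Define $\tilde x_i=P_ix_i+(\Gamma_iP_i)^{1/2}\gamma_i$. Then (11) and (F2) give $\mathbb E|\hat x_i-\tilde x_i|^2=o(r)$. We also have $\mathbb E|\tilde x_i|^2=O(r)$ and $\mathbb E|\tilde x_i|^4=O(\mu r^2)$.

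Using $\Gamma_i=\Pi\hat\Theta(I-P_i)$, we compute
$$\mathbb E[\hat x_ix_i^\top\mid\mathcal F]=(P_i+\Delta_i)\Xi,\qquad\mathbb E[\tilde x_i\tilde x_i^\top\mid\mathcal F]=P_i\hat\Theta+P_i(\Xi-\hat\Theta)P_i.$$
By (11), each has mean squared Frobenius distance $o(r)$ from $P_i\hat\Theta$. By (F1), the sums of $\hat x_ix_i^\top$ and of $\tilde x_i\tilde x_i^\top$ over $\mathcal H$ have expected conditional variance
$$O(\mu r^2|\mathcal H|)=o(r)\,|\mathcal H|/\lambda.$$
This proves the first line of (10), and the second with $\tilde x_i$ in place of $\hat x_i$. Finally, Cauchy–Schwarz gives $\mathbb E\|\hat x_i\hat x_i^\top-\tilde x_i\tilde x_i^\top\|_*=o(r)$, which completes the induction.

**Step 3: the weights approximate the profile.** Fix a coordinate $a$ with $t=\hat\theta_a^2\ge\varepsilon^2$. For non-core $i$, let $p_i^S$ be the $a$th diagonal entry of $P_i^S$. Set $p_i^S=0$ on the core. With $h=\lambda k\in[\varepsilon,2\varepsilon]$, the recursion for non-core $i$ reads
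$$g(p_i^S)=th+t\lambda\sum_{j\in\mathcal N_i\setminus\mathcal A_i}p_j^{S'}.$$
We show that
$$\operatorname{avg}|p^\emptyset-q(t)|\le C\varepsilon^{1/3}+o(1).\tag{13}$$

For the upper bound, apply the map $w_i\mapsto f(th+t\lambda\sum_{j\sim i}w_j)$ to the zero vector $T+1$ times. The iterates increase. Hence the result $w$ satisfies $w\ge p^\emptyset$ and $g(w_i)\le th+t\lambda\sum_{j\sim i}w_j$. Lemma 6 gives $\operatorname{avg}(p^\emptyset-q(t))_+\le C\varepsilon^{1/3}$.

For the lower bound, delete all edges of $\Omega$ that meet the core, and let $q'$ be the resulting profile at $t$. Apply Lemma 6 in this smaller graph to $q(t)$ with its core entries set to zero. By (6), we get $\operatorname{avg}(q(t)-q')_+=o(1)$. It remains to prove
$$p_i^S\ge\alpha_{|S|}\,q_i',\qquad\text{where }\alpha_m=(1-\varepsilon)(1-m/T).$$

This is trivial for $|S|=T$, so let $m=|S|<T$. Let $d^+$ and $d^-$ be $\lambda$ times the numbers of non-core neighbors of $i$ inside and outside $\mathcal N_i$. The coloring gives $d^-\le(2T/K)(1+d^++d^-)$, and hence $d^-\le\varepsilon^7(1+d^+)/4$. Since $g(p_i^S)\ge t\varepsilon^3(1+d^+)/2$, we obtain $td^-\le\varepsilon^4g(p_i^S)/2$. The induction hypothesis therefore yields
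$$(1+\varepsilon^4/2)\,g(p_i^S)\ge\varepsilon^3+\alpha_{m+1}\,g(q_i').$$
Put $\omega=q_i'/(1-\alpha_mq_i')$, so that $\omega\le\min\{g(q_i'),1/\varepsilon\}$. Since $\alpha_m-\alpha_{m+1}\le\varepsilon^4/2$, the right side is at least
$$(\varepsilon^4+\alpha_{m+1})\omega\ge(1+\varepsilon^4/2)\alpha_m\omega=(1+\varepsilon^4/2)\,g(\alpha_mq_i').$$
This completes the induction and proves (13).

**Step 4: the output.** Let $\bar P=n^{-1}\sum_iP_i^\emptyset$, summed over the non-core rows. By (10),
$$\mathbb E\|U'^\top UO/n-\bar P\hat\Theta\|_F^2=o(r),\qquad\mathbb E\|U'^\top U'/n-\bar P\hat\Theta\|_*=o(r).$$
Let $s_a$ be the singular values of $U'$. Since $\bar P\hat\Theta\preceq\kappa I$,
$$\|U'-\hat U\|_F^2\le\sum_a(s_a^2-\kappa n)_+=\|U'^\top U'-\hat U^\top\hat U\|_*\le\|U'^\top U'-n\bar P\hat\Theta\|_*.$$
As $\|U\|_2^2\le\kappa n$, both estimates remain true with $\hat U$ in place of $U'$. The second then also holds in squared Frobenius norm, because the matrices in it have spectral norm at most $\kappa$.

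Finally, (13) and (5) bound the $a$th diagonal entry of $\bar P\hat\Theta-\Lambda_R$ in absolute value by $C(\varepsilon^{1/3}+|\hat\theta_a-\theta_a|^{1/3})+o(1)$. The same bound is immediate when $\hat\theta_a<\varepsilon$. The lemma now follows from (8). ∎

To deduce Lemma 2, expand
$$r\|\hat X-X\|_F^2=\langle U^\top U,V^\top V\rangle-2\langle\hat U^\top UO,\hat V^\top VO\rangle+\langle\hat U^\top\hat U,\hat V^\top\hat V\rangle.$$
Each of the six matrices has spectral norm at most $\kappa n$. Lemma 7 and Cauchy–Schwarz give the stated bound. ∎

### 5.3 Proof of Lemma 1

Fix $\Omega$ with $|\Omega|\le N$, and let the factors $x_i$ be independent $\mathcal N(0,I_r)$ vectors. We first bound the Bayes risk, which can only decrease when information is added.

Reveal $Y$ on the union $G$ of $\Omega$ and the seed, and reveal the core factors. Also reveal the paths $\xi_i(s)=sx_i+\beta_i(s)$ for $s\le\tau$, where the $\beta_i$ are independent standard Brownian motions in $\mathbb R^r$. Denote all this information by $\mathcal D_\tau$. Averaging over such a perturbation is a standard device [12, 19].

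In Steps 1 and 2 we condition on the sets $\mathcal A_i$, and all bounds are uniform in them. Put
$$a_i=\frac1r\mathbb E\big|\mathbb E[x_i\mid\mathcal D_\tau]\big|^2,\qquad s_i=\tau+\lambda\sum_{j\sim_Gi}a_j.$$

**Step 1: one vertex.** Fix a non-core vertex $i$. Let the rows of $W$ be the factors of its $G$-neighbors. After division by $\sigma$, the observations at $i$ are $y=\sqrt\lambda Wx_i+z$.

Let $\mathcal C_\tau$ be the revealed data other than $y$ and $\xi_i$. Then $x_i$ is independent of $(W,\mathcal C_\tau)$. Define
$$b_j(\tau)=\frac1r\mathbb E\big|\mathbb E[x_j\mid\mathcal C_\tau]\big|^2.$$
This function is nondecreasing, and $b_j(\tau)\le a_j\le1$. By the chain rule,
$$I(x_i;\mathcal D_\tau)\le I(x_i,W;y,\xi_i\mid\mathcal C_\tau)-I(W;y\mid x_i,\mathcal C_\tau).\tag{14}$$

To bound the first term, let $M=\mathbb E[W\mid\mathcal C_\tau]$ and $\Sigma=\mathbb E[(W-M)(W-M)^\top\mid\mathcal C_\tau]$. Let $L$ stack $\sqrt\lambda M$ above $\sqrt\tau I_r$. The vector $(\sqrt\lambda Wx_i,\sqrt\tau x_i)$ has conditional second moment $LL^\top+\operatorname{diag}(\lambda\Sigma,0)$. By (F4) and the concavity of $\log\det$, the first term is at most
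$$\frac12\mathbb E\big[\log\det(I+L^\top L)+\lambda\operatorname{tr}\Sigma\big]\le\frac r2\log(1+s_i)+\frac{\lambda r}2\sum_{j\sim_Gi}(1-b_j(\tau)).$$

For the second term, condition on $x_i=x$ and set $u=\lambda|x|^2$. The variables
$$\frac{x^\top(\xi_j(\tau+u)-\xi_j(\tau))}{\sqrt\lambda\,|x|^2},\qquad j\sim_Gi,$$
have the same joint law with $(W,\mathcal C_\tau)$ as the coordinates of $y$. Thus $(\mathcal C_\tau,y)$ is no more informative about $W$ than $\mathcal C_{\tau+u}$.

By rotational invariance, the mean squared error of $x^\top x_j$ given $\mathcal C_{\tau+u}$ is $|x|^2(1-b_j(\tau+u))$. Applying (F3) to $Wx$, we see that the second term of (14) is at least
$$\frac\lambda2\sum_{j\sim_Gi}\mathbb E\big[|x_i|^2\big(1-b_j(\tau+\lambda|x_i|^2)\big)\big].$$

It follows that $2I(x_i;\mathcal D_\tau)/r\le\log(1+s_i)+\eta_i$, where
$$\eta_i=\frac\lambda r\sum_{j\sim_Gi}\mathbb E\big[|x_i|^2\big(b_j(\tau+\lambda|x_i|^2)-b_j(\tau)\big)\big]\ge0.$$
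By (F4), $1-a_i\ge e^{-\eta_i}/(1+s_i)$. Hence
$$a_i\le f(s_i)+\frac{\eta_i}{1+s_i}.\tag{15}$$

**Step 2: all vertices.** Monotonicity gives $\int_0^\infty(b_j(\tau+u)-b_j(\tau))\,d\tau\le u$. Since $\mathbb E|x_i|^4\le3r^2$,
$$\int_0^\infty\sum_i\eta_i\,d\tau\le\frac{6\lambda|G|}{\sigma^2}=o(n).$$
Let $\mathbf x\in\mathbb R^{2nr}$ collect all the factors. By (F3), $\int_0^\infty\mathbb E\|\operatorname{Cov}(\mathbf x\mid\mathcal D_\tau)\|_F^2\,d\tau\le2nr$. Markov's inequality lets us fix $\tau\in[\varepsilon,2\varepsilon]$ such that
$$\sum_i\eta_i=o(n),\qquad\mathbb E\|\operatorname{Cov}(\mathbf x\mid\mathcal D_\tau)\|_F^2\le6nr/\varepsilon.\tag{16}$$

Set $p_i=f(s_i)$ outside the core, and $p_i=\eta_i=0$ on the core. By (15), $p$ satisfies the hypothesis of Lemma 6 with $t=1$ and
$$e_i=4\varepsilon+\lambda\,\#\{j\text{ in the core}:j\sim i\}+\lambda\sum_{j\sim i}\frac{\eta_j}{1+s_j}.$$
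Every $a_i$ is at least $f(\tau)\ge\varepsilon/2$, so $\lambda\deg j\le2(1+s_j)/\varepsilon$. Together with (6) and (16), this gives $\operatorname{avg}e\le4\varepsilon+o(1)$. Lemma 6 and (15) now yield
$$\operatorname{avg}(a-q)_+\le C\varepsilon^{1/3}+o(1).\tag{17}$$

**Step 3: from factors to the matrix.** We now average over the sets $\mathcal A_i$ as well, and write $\mathcal D$ for all the revealed data.

With probability $1-o(1)$, we have $\max_i|x_i|^2\le2r+6\log n$, and the factors are admissible for $\Theta=I$ and $\kappa=2$. This event is invariant under permutations of the rows of $U$ and of $V$. We may therefore apply Lemma 7 conditionally on the two unordered lists of factors. The complementary event is negligible below, since $\|\hat U\|_2^2\le2n$ and $\mathbb E\|U\|_2^8=O(n^4)$, and likewise for $V$.

The matrices $\bar U=\hat UO^\top$ and $\bar V=\hat VO^\top$ are $\mathcal D$-measurable. By Lemma 7, both $\bar U^\top U/n$ and $\bar U^\top\bar U/n$ have mean squared Frobenius distance at most $(C\varepsilon^{2/3}+o(1))r$ from $\bar q_RI$. Taking traces gives
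$$\mathbb E\|U-\bar U\|_F^2\le nr\big(1-\bar q_R+C\varepsilon^{1/3}+o(1)\big).$$
Let $M_U=\mathbb E[U\mid\mathcal D]$. By orthogonality and (17),
$$\mathbb E\|M_U-\bar U\|_F^2=\mathbb E\|U-\bar U\|_F^2-\mathbb E\|U-M_U\|_F^2\le(C\varepsilon^{1/3}+o(1))nr.$$
The same holds for $V$. Now decompose
$$\mathbb E[UV^\top\mid\mathcal D]=\bar U\bar V^\top+(M_U-\bar U)\bar V^\top+M_U(M_V-\bar V)^\top+R,$$
where $R_{ij}=\operatorname{tr}\operatorname{Cov}(x_i,x_j\mid\mathcal D)$. By (16), $\mathbb E\|R\|_F^2\le6nr^2/\varepsilon=o(n^2r)$.

Take the expected inner product of each term with $UV^\top/(n^2r)$. The first term contributes at most $\bar q_R\bar q_C+C\varepsilon^{1/3}+o(1)$, and the last contributes $o(1)$. The middle two contribute at most $C\varepsilon^{1/6}+o(1)$ by Hölder's inequality, because $\mathbb E\|M_U\|_2^4\le\mathbb E\|U\|_2^4\le Cn^2$ and $\mathbb E\|UV^\top\|_F^4\le Cn^4r^2$. Therefore
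$$n^{-2}\,\mathbb E\big\|\mathbb E[X\mid\mathcal D]\big\|_F^2\le\bar q_R\bar q_C+C\varepsilon^{1/6}+o(1).$$
Since $\mathbb E\|X\|_F^2=n^2$ and $\varepsilon$ is arbitrary, the Bayes risk on $\Omega$ is at least $1-\bar q_R\bar q_C-o(1)$. This bound is uniform in $\Omega$, so it can be averaged over a design.

**Step 4: the worst case.** Fix $c\in(0,1)$. The Gaussian bounds in Step 3 and the lower bound on $\mu$ show that $cX\in\mathcal M$ with probability $1-o(1)$. Observations of $cX$ at noise level $\sigma$ can be simulated from those of $X$. Hence the Bayes risk for $cX$ is at least $c^2$ times the Bayes risk for $X$.

Projecting an estimator onto $\{\|\hat X\|_F\le n\}$ does not increase its loss on $\mathcal M$. After this projection, the event $cX\notin\mathcal M$ contributes $o(1)$ to its Bayes risk. Letting $c\to1$ proves Lemma 1. ∎

### 5.4 Proof of Lemma 3

For $A\in(0,1)$ and $u,v\in(0,1]$, define
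$$\psi_A(u,v)=\frac{(u-A)(1-u)v}{u}+\frac{(v-A)(1-v)u}{v}.$$
If $q_i>0$, then (2) gives
$$q_i-A=\frac{(q_i-A)(1-q_i)}{q_i}\,\lambda\sum_{j\sim i}q_j.$$
Set $\psi_A(0,0)=0$ and sum over the vertices with $q_i>0$. We obtain
$$\sum_{i:\,q_i>0}(q_i-A)=\lambda\sum_{(i,j)\in\Omega}\psi_A(q_i,q_j).$$
Thus $\operatorname{avg}q\le A+Bm_A/2$, where $m_A=\sup\psi_A$.

To compute $m_A$, assume by symmetry that $u=\rho v$ with $0<\rho\le1$. Then
$$\psi_A=(1+A)(1+\rho)v-2\rho v^2-A(\rho+1/\rho).$$
This quadratic in $v$ peaks at $v_*=(1+A)(1+\rho)/(4\rho)$, with value
$$2A+\frac{A^2-6A+1}{8}\cdot\frac{(1+\rho)^2}{\rho}.$$
Let $A_0=3-2\sqrt2$, the root of $A^2-6A+1$ in $(0,1)$.

*Case $A\ge A_0$.* The peak value is largest at $\rho=1$, so $m_A=(1-A)^2/2$. For $A>A_0$, the only maximizer is $u=v=(1+A)/2$.

*Case $A<A_0$.* Put $\rho_0=(1+A)/(3-A)$. If $\rho\le\rho_0$, then $v_*\ge1$. The maximum over $v\in(0,1]$ is then attained only at $v=1$, and equals
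$$1+A-\rho-A/\rho\le(1-\sqrt A)^2.$$
If $\rho>\rho_0$, the peak value is strictly smaller than at $\rho_0$, where $v_*=1$. Hence $m_A=(1-\sqrt A)^2$, attained only when $\{u,v\}=\{\sqrt A,1\}$.

In the three ranges of (1), choose $A=Q(B)^2$, $A=A_0$ and $A=1-2/B$, respectively. In each case $A+Bm_A/2=Q(B)$. ∎

### 5.5 Proof of Theorem 4

**Lower bound.** Lemma 3 gives $\bar q_R\bar q_C\le(\operatorname{avg}q)^2\le Q(B)^2$ for every pattern of size at most $N$. Now apply Lemma 1.

**Upper bound.** Consider the hollow cross of Procedure 1. Put $u=2\delta$, $v=2-2\delta$ and $\nu=uv$. With probability $1-o(1)$, all vertices in $\mathcal I$ and $\mathcal J$ have $\lambda\deg=b/u+o(1)$, and all others have $\lambda\deg=b/v+o(1)$.

For $s=tb$, assign to these two classes the values
$$p_{\rm in}=\frac{(s^2-\nu)_+}{s(s+u)},\qquad p_{\rm out}=\frac{(s^2-\nu)_+}{s(s+v)},\tag{18}$$
both read as zero at $s=0$. They satisfy $g(p_{\rm in})=sp_{\rm out}/u$ and $g(p_{\rm out})=sp_{\rm in}/v$. By Lemma 6, uniformly for $t\le\kappa^2$, both $\bar q_R(t)$ and $\bar q_C(t)$ are at least $Q_\delta(tb)-o(1)$, where
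$$Q_\delta(s)=\delta p_{\rm in}+(1-\delta)p_{\rm out}=\frac{(s^2-\nu)_+(s+\nu)}{s(s^2+2s+\nu)}.$$

We next show that equal singular values are the worst case. For $s>\sqrt\nu$,
$$\big(sQ_\delta(s)\big)''=(v-u)\Big(\frac{v^2}{(s+v)^3}-\frac{u^2}{(s+u)^3}\Big)\ge0,$$
because $(s+u)/(s+v)\ge(u/v)^{1/2}\ge(u/v)^{2/3}$. The function $sQ_\delta(s)$ is continuous and nonnegative, and it vanishes for $s\le\sqrt\nu$. It is therefore convex on $[0,\infty)$, and so is $(sQ_\delta(s))^2/s$.

Consequently $\varphi(t)=t(1-Q_\delta(tb)^2)$ is concave. It is also nonnegative on $[0,\infty)$, and hence nondecreasing. Since $r^{-1}\sum_a\theta_a^2\le1$, Lemma 2 and Jensen's inequality bound the risk on $\mathcal M$ by
$$1-Q_\delta(b)^2+C\varepsilon^{1/3}+o(1).$$

It remains to choose $\delta$. As $\nu\to0$, we have $Q_\delta(B)\to B/(B+2)$. At $\nu=1$, we have $Q_\delta(B)=(1-1/B)_+$. In the middle range, put $c=B(B+1)$ and $w=B^2+2B+\nu$. Then
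$$Q_\delta(B)=\frac{3c-w-2c^2/w}{B}.$$
The choice (3) makes $w=\sqrt2\,c$, which gives $Q_\delta(B)=(3-2\sqrt2)(B+1)$. Letting $\varepsilon\to0$ and $\delta\to\delta_*$ sufficiently slowly proves the upper bound.

**Uniform sampling.** With probability $1-o(1)$, all vertices have $\lambda\deg=B+o(1)$. The largest entry of the profile then satisfies $g(q_{\max})\le(B+o(1))q_{\max}$. Thus $q_{\max}\le(1-1/B)_++o(1)$, and Lemma 1 gives the lower bound.

At budget $b$, the constant vector $(1-1/(tb))_+=Q_{1/2}(tb)$ solves (2) up to $o(1)$. The argument above therefore gives the matching upper bound with a seed.

Finally, $B/(B+2)>(1-1/B)_+$ for $B<2$. The middle piece of (1) is the tangent to the strictly concave function $1-1/B$ at $1+\sqrt2$. Hence $Q(B)>(1-1/B)_+$ exactly when $B<1+\sqrt2$. ∎

### 5.6 Proof of Theorem 5

Write $Q=Q(B)$. By Lemmas 1 and 3, $\operatorname{avg}q\to Q$ in probability. We may therefore consider patterns with $\operatorname{avg}q=Q-o(1)$. With $A$ chosen as in Section 5.4,
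$$2n(Q-\operatorname{avg}q)=A\,\#\{i:q_i=0\}+\lambda\sum_{(i,j)\in\Omega}\big(m_A-\psi_A(q_i,q_j)\big)+\lambda m_A(N-|\Omega|).$$
All terms on the right are nonnegative. Thus all but $o(N)$ edges have $\psi_A=m_A-o(1)$.

We have $\psi_A(u,v)\le2(u+v)-A(u/v+v/u)$, so $\{\psi_A\ge m_A/2\}$ is a compact subset of $(0,1]^2$. Apart from $o(N)$ exceptional edges, the pair $(q_i,q_j)$ is therefore within $o(1)$ of a maximizer of $\psi_A$.

If $B<\sqrt2$, the maximizers are $(Q,1)$ and $(1,Q)$. Every non-exceptional edge then has an endpoint with $q_i=1-o(1)$. Such a vertex has $\lambda\deg i\ge g(q_i)\to\infty$. Since $\lambda\sum_i\deg i\le2Bn$, there are only $o(n)$ such vertices. This proves part 1.

If $B>1+\sqrt2$, the only maximizer is $(Q,Q)$. Call a vertex *typical* if it meets a non-exceptional edge. Typical vertices have $q_i=Q+o(1)$. Since $q_i\le\lambda\deg i$, the other vertices contribute $o(n)$ to $\sum_iq_i=2nQ-o(n)$. Hence all but $o(n)$ vertices are typical.

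By Markov's inequality, all but $o(n)$ of the typical vertices meet only $o(1/\lambda)$ exceptional edges. For these vertices, (2) gives
$$\lambda\deg i=g(Q)/Q+o(1)=B+o(1).$$
This proves part 2. ∎

## 6 Conclusion and Future Directions

We have determined the minimax risk of matrix completion over all non-adaptive designs in the large-noise regime. A seeded cross is optimal at every budget, and its best width is given by (3). For $B<\sqrt2$, no design can be optimal without concentrating its samples on a cross.

Several questions remain open. First, our proofs need $\sigma^2\gg\mu$, and we do not know the optimal design at bounded noise levels. Second, the lower bound uses the independence of the pattern from the observations, so it does not cover adaptive sampling. Third, rectangular matrices and tensors lead to different extremal problems from the one solved in Lemma 3. Finally, it would be useful to know whether a practical solver, such as a suitably shrunk version of ICURC [1], attains the optimal risk.
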